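\documentclass[10pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Gaussian RKHS on discrete sets]{Orthonormal bases of Gaussian Reproducing Kernel Hilbert Spaces on discrete sets: the sharp gap condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minh \cite{Minh2012} gave an explicit family of orthonormal bases for the RKHS of the kernel $\exp(-\|x-t\|^2/\sigma^2)$ on a set $X\subset\R^n$ with non-empty interior. We extend his theorem to sets that may be discrete, and find how large their gaps can be. In every dimension, the condition
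\[
\dist(x,X)\le \frac{\pi\sigma^2}{4\|x\|}\Big(1-\frac{b}{\log^2\|x\|}\Big)\quad\text{for large }\|x\|
\]
guarantees his conclusion if and only if $b>\pi^2/32$. For more general second-order terms, the criterion is the oscillation of a Sturm--Liouville equation.
\end{abstract}

\maketitle

\section{Main Results}\label{section:results}

\begin{notation}
Fix $n\ge1$ and $\sigma>0$. For $z,z'\in\C^n$ we write $z\cdot z'=\sum_j z_jz_j'$, without conjugation, and $\|z\|^2=z\cdot\bar z$. For non-empty $X\subset\R^n$, let $\HK(X)$ be the real RKHS of $K(x,t)=\exp(-\|x-t\|^2/\sigma^2)$ on $X$, and let
\[
\I(X)=\{f\in\HK(\R^n): f|_X=0\}.
\]
For a multi-index $\alpha$ and a centre $c\in\R^n$, put
\[
\phi_{\alpha,c}(x)=\sqrt{\frac{(2/\sigma^2)^{|\alpha|}}{\alpha!}}\;e^{-\|x-c\|^2/\sigma^2}(x-c)^\alpha .
\]
We call $X$ a \emph{basis set} if, for every $c\in\R^n$, the family $\{\phi_{\alpha,c}\}_\alpha$ is an orthonormal basis of $\HK(X)$. In other words,
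\[
\HK(X)=\Big\{f=e^{-\|x-c\|^2/\sigma^2}\sum_\alpha w_\alpha(x-c)^\alpha:\
\|f\|_K^2=\sum_\alpha\frac{\alpha!\,w_\alpha^2}{(2/\sigma^2)^{|\alpha|}}<\infty\Big\},
\]
and the coefficients $w_\alpha$ are determined by the values of $f$ on $X$.
\end{notation}

\begin{definition}
A \emph{profile} is a $C^1$ function $\varepsilon$ on a half-line $[s_0,\infty)$ such that, for some $C$ and all large $s$,
\begin{equation}\label{eq:profile}
C^{-1}s^{-2}\le\varepsilon(s)\le Cs^{-2},\qquad |\varepsilon'(s)|\le Cs^{-3}.
\end{equation}
It is \emph{oscillatory} if the equation
\begin{equation}\label{eq:SL}
y''(s)+\frac{8}{\pi^2}\,\varepsilon(s)\,y(s)=0
\end{equation}
has no solution that is positive for all large $s$. The \emph{gap condition} with profile $\varepsilon$ is
\begin{equation}\label{eq:gap}
\dist(x,X)\le\frac{\pi\sigma^2}{4\|x\|}\big(1-\varepsilon(\log\|x\|)\big)
\quad\text{for all $x\in\R^n$ outside some ball.}
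\end{equation}
\end{definition}

\begin{theorem}\label{theorem:main}
Let $n\ge1$ and $\sigma>0$, and let $\varepsilon$ be a profile.
\begin{enumerate}
\item[(a)] A non-empty set $X\subset\R^n$ is a basis set if and only if $\I(X)=\{0\}$. This holds if $X$ has non-empty interior. If it fails, there is no $c$ for which $\{\phi_{\alpha,c}\}_\alpha$ is orthonormal in $\HK(X)$.
\item[(b)] If $\varepsilon$ is oscillatory, every $X\subset\R^n$ satisfying \eqref{eq:gap} is a basis set.
\item[(c)] If $\varepsilon$ is not oscillatory, there is a locally finite $X\subset\R^n$ that satisfies \eqref{eq:gap} and is not a basis set. One can arrange that $\dim\I(X)=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
That sets with non-empty interior are basis sets is the main theorem of \cite{Minh2012}. The centre $c=0$ had been treated in \cite{SHS,Minh2010}. Part (a) follows quickly from Aronszajn's Restriction Theorem, and the new content is in (b) and (c). These two parts characterize the admissible profiles. They do not say that \eqref{eq:gap} is necessary for an individual set, and it is not: a ball is a basis set.
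\end{remark}

The Euler equation $y''+\gamma s^{-2}y=0$ has an eventually positive solution exactly when $\gamma\le1/4$. This gives explicit constants, neither of which depends on $n$.

\begin{corollary}\label{corollary:constants}
Let $b\in\R$. The condition
\[
\dist(x,X)\le \frac{\pi\sigma^2}{4\|x\|}\Big(1-\frac{b}{\log^2\|x\|}\Big)\quad\text{for all large }\|x\|
\]
forces $X$ to be a basis set if and only if $b>\pi^2/32$. In particular, $X$ is a basis set whenever
\begin{equation}\label{eq:first}
\limsup_{\|x\|\to\infty}\|x\|\dist(x,X)<\frac{\pi\sigma^2}{4},
\end{equation}
and this is false with $\le$ in place of $<$.
\end{corollary}

For example, the discrete set $\{rk/\sqrt{\|k\|}:k\in\Z^n\setminus\{0\}\}$ satisfies \eqref{eq:first} if $0<r^2<\pi\sigma^2/(2\sqrt n)$. Theorem \ref{theorem:main} also decides finer scales. The substitution $y=\sqrt s\,Y(\log s)$ shows that the profile $\frac{\pi^2}{32s^2}(1+b\log^{-2}s)$ is oscillatory exactly when $b>1$. The transition can also be seen on a single explicit family of sets.

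\begin{corollary}\label{corollary:spheres}
Let $a\in\R$, and let $k_0\ge2$ satisfy $\log^2k_0>a$. The set
\[
X_a=\bigcup_{k\ge k_0}\Big\{x\in\R^n:\|x\|^2=\pi\sigma^2k\Big(1-\frac{a}{\log^2k}\Big)\Big\}
\]
is a basis set if and only if $a>\pi^2/8$.
\end{corollary}

The second theorem of \cite{Minh2012}, on the Gaussians contained in $\HK(X)$, extends to the same sets as in Theorem \ref{theorem:main}(b). This needs more than $\I(X)=\{0\}$, since a function outside $\HK(\R^n)$ might agree on a discrete set with a function inside it.

\begin{theorem}\label{theorem:exp}
Let $X$ satisfy \eqref{eq:gap} with an oscillatory profile. Let $f$ be a finite real linear combination of functions $x^\alpha\exp(-\mu\|x-c\|^2/\sigma^2)$, where $\alpha$, $\mu\in\R$ and $c\in\R^n$ may vary from term to term. Then $f|_X\in\HK(X)$ if and only if $f\in\HK(\R^n)$, and the two norms agree. In particular, $\exp(-\mu\|x-c\|^2/\sigma^2)$ lies in $\HK(X)$ exactly when $0<\mu<2$, and its squared norm is then $[\mu(2-\mu)]^{-n/2}$.
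\end{theorem}

The same criterion governs approximation by translates of a Gaussian.

\begin{theorem}\label{theorem:translates}
Let $1\le p<\infty$ and let $\varepsilon$ be a profile. The functions $\exp(-2\|\cdot-x\|^2/\sigma^2)$, $x\in X$, span a dense subspace of $L^p(\R^n)$ for every $X$ satisfying \eqref{eq:gap} if and only if $\varepsilon$ is oscillatory.
\end{theorem}

The condition $\I(X)=\{0\}$ says that $X$ is a real uniqueness set for a Bargmann--Fock space, and earlier work is phrased in those terms. The closest result is due to Ascensi \cite{Ascensi}, who sharpened a theorem of Zalik \cite{Zalik} for $n=1$. Suppose that the limits $\Delta^\pm=\lim_{r\to\infty}r^{-2}\#\{x\in X:0\le\pm x<r\}$ exist. In our normalization, he proved uniqueness if one of them exceeds $1/(\pi\sigma^2)$, and non-uniqueness if both are smaller. Thus the constant in \eqref{eq:first} was known for $n=1$. His theorem leaves the critical density undecided, and on the line all the sets $X_a$ have that density.

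In one complex variable, Aadi and Omari \cite{AadiOmari} studied perturbations of a critical sequence that occupies both the real and the imaginary axis. Hou and Ma \cite{HouMa} and Hou and Yang \cite{HouYang} recently characterized zero sets and uniqueness sequences by variational problems over classes of probability measures. The explicit radial test of \cite{HouYang} does not decide Corollary \ref{corollary:spheres}, because the counting function of $X_a$ is smaller by a factor $\pi$ than that test requires. For $n\ge2$, discrete real uniqueness sets for entire functions were studied in \cite{Ronkin,Berndtsson,LN}, and Grohs and Liehr \cite{GL} treated Cartesian products of square-root sequences. Gap conditions of order $1/\|x\|$ also occur in the different problem of Fourier uniqueness \cite{KNS,Adve}. To our knowledge, the sharp condition \eqref{eq:first} is new for $n\ge2$, and the second-order threshold and the criterion \eqref{eq:SL} are new for every $n$.

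The positive halves of the results above all come from the following theorem of Carlson type. It uses the precise growth rate only near the cone $\|\re z\|=\|\im z\|$.

\begin{theorem}\label{theorem:uniqueness}
Let $X\subset\R^n$ satisfy \eqref{eq:gap} with an oscillatory profile. Let $F$ be entire on $\C^n$, and suppose that for some $B,\beta>0$,
\begin{align}
|F(z)|&\le Be^{B\|z\|^2}&&\text{for all }z\in\C^n,\label{eq:growth}\\
|F(z)|&\le Be^{\|z\|^2/\sigma^2}&&\text{whenever }|\re(z\cdot z)|\le\beta\|z\|^2.\label{eq:cone}
\end{align}
If $F$ vanishes on $X$, then $F\equiv0$.
\end{theorem}

\begin{remark}
Our starting point is the proof of Beurling's sampling theorem in $\R^n$ by Olevskii and Ulanovskii \cite{OU}. They restrict a band-limited function to the line from a point of (near) maximum modulus to a nearby sample, and compare it with a cosine, in the manner of M.~Riesz. We make two changes. The line is replaced by a rectangular hyperbola, along whose complexification $\|z\|$ does not depend on the imaginary part of the parameter. This removes the dimension from the problem. Also, the maximum is taken against a Gaussian weight whose exponent varies slowly according to a Riccati equation. This produces \eqref{eq:SL}.
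\end{remark}

\section{Proofs of Main Results}\label{section:proofs}

Replacing $X$ by $X/\sigma$, we assume from now on that $\sigma=1$. In terms of the original $\sigma$, put
\[
q(t)=\varepsilon(t/2+\log\sigma),\qquad \delta(t)=t^{-3}\log t .
\]
Then $q$ satisfies bounds of the form \eqref{eq:profile}, equation \eqref{eq:SL} becomes $y''+2\pi^{-2}qy=0$, and \eqref{eq:gap} becomes
\begin{equation}\label{eq:gap1}
\dist(x,X)\le\frac{\pi}{4\|x\|}\big(1-q(\log\|x\|^2)\big)\quad\text{for large }\|x\|.
\end{equation}
The function $\delta$ is a margin that absorbs errors of size $O(t^{-3})$. We use standard facts on entire functions from \cite{Levin} and on differential equations from \cite[Chapter XI]{Hartman}.

\subsection{Reduction to the Bargmann--Fock Space}
By \cite[Theorem 1]{Minh2012}, the family $\{\phi_{\alpha,c}\}_\alpha$ is an orthonormal basis of $\HK(\R^n)$ for each $c$. Taking $c=0$ and integrating monomials, we see that $\HK(\R^n)$ consists of the functions $f(x)=e^{-\|x\|^2}F(x)$, where $F$ is entire on $\C^n$, real on $\R^n$, and
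\begin{equation}\label{eq:fock}
\|f\|_K^2=(2/\pi)^n\int_{\C^n}|F(z)|^2e^{-2\|z\|^2}\,dV(z)<\infty .
\end{equation}
The Cauchy--Schwarz inequality, applied to the Taylor series of $F$, gives
\begin{equation}\label{eq:point}
|F(z)|\le\|f\|_K\,e^{\|z\|^2}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:main}(a)}]
Let $\Pi$ be the orthogonal projection onto $\I(X)$. The Restriction Theorem \cite[Section 5]{Aronszajn} states that restriction maps $\HK(\R^n)$ onto $\HK(X)$, with
\[
\|f|_X\|^2_{\HK(X)}=\|f\|^2_{\HK(\R^n)}-\|\Pi f\|^2_{\HK(\R^n)} .
\]
If $\I(X)=\{0\}$, restriction is unitary and so preserves orthonormal bases. Conversely, suppose that for one $c$ all the functions $\phi_{\alpha,c}|_X$ have norm one. Then $\Pi$ annihilates an orthonormal basis, so $\I(X)=\{0\}$. Finally, the elements of $\HK(\R^n)$ are real analytic, so $\I(X)=\{0\}$ when $X$ has an interior point.
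\end{proof}

\subsection{The Riccati Equation}
Call a continuous function $p$, defined for large $t$, \emph{subcritical} if
\begin{equation}\label{eq:riccati}
\pi m'=m^2+2p
\end{equation}
has a real solution on some half-line $[t_1,\infty)$. Under the substitution $m=-\pi y'/y$, this means that $y''+2\pi^{-2}py=0$ has an eventually positive solution. Hence $\varepsilon$ is oscillatory if and only if $q$ is not subcritical.

We need two standard facts. First, by Sturm's comparison theorem, $p$ is subcritical as soon as some $C^1$ function satisfies $\pi m'\ge m^2+2p$ for large $t$. Second, if $p\ge0$, every solution of \eqref{eq:riccati} on $[t_1,\infty)$ is $O(1/t)$. Indeed, $y$ is then positive and concave, so $0\le y'/y\le1/(t-t_1)$.

\begin{lemma}\label{lemma:stable}
For every $L\in\R$, the function $q+L\delta$ is subcritical if and only if $q$ is.
\end{lemma}

\begin{proof}
Both functions are eventually bounded below by a positive multiple of $t^{-2}$. By comparison, it suffices to prove the following: if $p$ is subcritical, $p\ge\pi^2\gamma t^{-2}$ with $0<\gamma<1$, and $L>0$, then $p+L\delta$ is subcritical.

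Let $m$ solve \eqref{eq:riccati} on a half-line and put $u=-tm/\pi$. Then
\[
tu'=u-u^2-2\pi^{-2}t^2p\le u(1-u)-2\gamma .
\]
Thus $tu'\le-\gamma$ wherever $u\ge1-\gamma$. Since $\int^\infty dt/t=\infty$, we have $u\le1-\gamma$ for all large $t$. For $\tilde m=m-Jt^{-2}\log t$ with $J=2L/(\pi\gamma)$, it follows that
\[
\pi\tilde m'-\tilde m^2-2p=2\pi J(1-u)\delta+O(t^{-3})\ge2L\delta
\]
for large $t$.
\end{proof}

When $q$ is not subcritical, solutions of the Riccati equation pass from negative to positive values. The next lemma slows this passage down and keeps the solutions bounded.

\begin{lemma}\label{lemma:weight}
Suppose that $q$ is not subcritical, and let $A\ge2$. There are $t_1\ge2$ and $C$ with the following property. For every $T\ge t_1$ there is a continuous non-decreasing function $m:\R\to(-A,A)$, of class $C^1$ on $(t_1,\infty)$, with $m(T)=1-A$ and $\lim_{t\to\infty}m(t)=A$, such that for $t\ge2t_1$ and $\ell\in\R$,
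\begin{gather}
0\le\pi m'(t)\le\min\Big(m(t)^2,\frac{2\pi|m(t)|}{t}\Big)+2q(t)-2\delta(t)\le\frac{C\omega(t)}{t},\label{eq:m1}\\
m(t+\ell)\le m(t)+m'(t)\ell+\frac{C\omega(t)^2}{t}\Big(\cosh\frac\ell2-1\Big).\label{eq:m2}
\end{gather}
Here $\omega(t)=|m(t)|+1/t$.
\end{lemma}

\begin{proof}
Choose $t_1\ge2$ so that $q$ is defined and $q>\delta$ on $[t_1,\infty)$. Consider
\[
\pi m'=\Gamma(t,m):=\min(1,A-|m|)\Big[\min\Big(m^2,\frac{2\pi|m|}{t}\Big)+2q-2\delta\Big],
\qquad m(T)=1-A .
\]
The function $\Gamma$ is locally Lipschitz, and $\pm A$ are constant solutions. So $m$ exists on all of $[t_1,\infty)$, stays in $(-A,A)$, and is strictly increasing. Extend it by the constant $m(t_1)$ to the left of $t_1$. Then \eqref{eq:m1} holds for $t>t_1$.

Let $m_\infty$ be the limit of $m$ at infinity. If $m_\infty\notin\{0,A\}$, then $tm'$ is eventually bounded below by a positive constant, which is impossible for a bounded function. Suppose that $m_\infty=0$. For $t\ge T$ the first factor of $\Gamma$ equals $1$, and $u=-tm/\pi>0$ satisfies $tu'\le u-\min(u^2,2u)$. Hence $tu'\le-2$ wherever $u\ge2$, so $u\le2$ for large $t$. But then $\pi m'=m^2+2(q-\delta)$ for large $t$, contrary to Lemma \ref{lemma:stable}. Therefore $m_\infty=A$.

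For $t\ge t_1$ and $|m|\le A$, the local Lipschitz constants of $\Gamma$ in $m$ and in $t$ are at most $C/t$ and $C(|m|+1/t)/t^2$ respectively. So $m'$ is locally Lipschitz on $(t_1,\infty)$, and $|m''|\le C\omega/t^2$ almost everywhere. Also $|\omega'|\le C\omega/t$, so $\omega(t+\ell)\le C\omega(t)$ when $t\ge2t_1$ and $|\ell|\le t/2$. In that range, Taylor's formula gives
\[
m(t+\ell)-m(t)-m'(t)\ell\le C\omega(t)t^{-2}\ell^2 .
\]
For $|\ell|>t/2$ the left side is at most $2A+C|\ell|/t\le Ct^{-3}|\ell|^3$. Since $1/t\le\omega(t)$ and $\ell^2+|\ell|^3\le C(\cosh(\ell/2)-1)$, we obtain \eqref{eq:m2}. No constant depends on $T$.
\end{proof}

\subsection{The Uniqueness Theorem}
We begin with a local form of the cosine inequality of M.~Riesz.

\begin{lemma}\label{lemma:cos}
Let $R\ge100$. Let $g$ be entire and real on $\R$, with $g(0)=1$ and
\[
|g(\zeta)|\le\exp\big(|\im\zeta|+C_0|\zeta|^2/R\big)\qquad(|\zeta|\le\sqrt R).
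\]
Then $g(s)\ge\cos s-CR^{-1/2}$ for $0<s\le\pi/2$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
The bound on the real axis forces $g'(0)=0$. Hence
\[
\frac{g(\zeta)-\cos\zeta}{\zeta(\zeta-s)\sin\zeta}
\]
is regular at $0$. Let $J$ be the largest integer with $(J+\frac12)\pi\le\sqrt R$. On the circle $|\zeta|=(J+\frac12)\pi$ we have $e^{|\im\zeta|}\le C|\sin\zeta|$, so the displayed function is $O(1/R)$ there. The residue theorem gives
\[
\frac{g(s)-\cos s}{s\sin s}+\sum_{0<|k|\le J}\frac{(-1)^kg(k\pi)-1}{k\pi(k\pi-s)}=O(R^{-1/2}).
\]
In the sum, each numerator is at most $Ck^2/R$ and each denominator is at least $k^2\pi^2/2$. So the sum is at most $CR^{-1/2}$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:uniqueness}}]
Suppose that $F\not\equiv0$. The hypotheses are invariant under $F(z)\mapsto\overline{F(\bar z)}$, so by taking a real or imaginary part we may assume that $F$ is real on $\R^n$. We may also assume that $\beta\le1/20$.

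\emph{Step 1: a weighted maximum.} The function $|F(x)|e^{(B+1)\|x\|^2}$ is unbounded on $\R^n$. To see this, suppose otherwise. Choose a unit vector $e_0\in\R^n$ with $F\not\equiv0$ on $\R e_0$, and define an entire function $P\not\equiv0$ by $P(\lambda^2)=F(\lambda e_0)F(-\lambda e_0)$. By \eqref{eq:growth}, $P(w)P(-w)$ has exponential type and is $O(e^{-2|w|})$ on $\R$. Its Fourier transform is then real analytic and, by the Paley--Wiener theorem, compactly supported. So it vanishes, a contradiction.

Apply Lemma \ref{lemma:weight} with $A=B+2$ and a large $T$. Put $W(x)=\|x\|^2m(\log\|x\|^2)$ and $W(0)=0$. Since $m\to A>B$, the maximum
\[
M=\max_{x\in\R^n}|F(x)|e^{-W(x)}
\]
is attained at some point $x_0$. Write $R=\|x_0\|^2$. We have $W(x)\le-(B+1)\|x\|^2$ for $\|x\|^2\le e^T$, so $M\to\infty$ as $T\to\infty$. Since $M\le Be^{(A+B)R}$, also $R\to\infty$. We may therefore assume that $M\ge B$ and that $t=\log R$ is as large as we wish. The constants $C$, $C_1$ and the $O$-terms below do not depend on $T$.

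Changing the sign of $F$ if necessary, assume that $F(x_0)>0$. Write $m_0=m(t)$ and $m_1=m'(t)$, and let $q,\delta,\omega$ denote the values of these functions at $t$. Put
\[
E=C_1\omega^2/t,
\]
where $C_1$ is at least the constant in \eqref{eq:m2} and is so large that $2m_1|m_0|\le E$. This is possible by \eqref{eq:m1}.

\emph{Step 2: a hyperbola through a nearby zero.} Let $x_1$ be a point of the closure of $X$ nearest to $x_0$. Then $F(x_1)=0$, so $x_1\ne x_0$, and $x_0\cdot x_1=R+O(1)$ by \eqref{eq:gap1}. Define $\xi_1>0$ and $v\in\R^n$ by
\[
\cosh\frac{\xi_1}2=\frac{\|x_0\|^2+\|x_1\|^2}{2\,x_0\cdot x_1}=1+\frac{\|x_1-x_0\|^2}{2\,x_0\cdot x_1},
\qquad v=\frac{x_1-x_0\cosh(\xi_1/2)}{\sinh(\xi_1/2)} .
\]
Expanding the square shows that $\|v\|^2=R$. From $\cosh s\ge1+s^2/2$ and \eqref{eq:gap1} we get
\begin{equation}\label{eq:xi1}
\xi_1\le\frac{2\|x_1-x_0\|}{\sqrt{x_0\cdot x_1}}\le\frac{\pi}{2R}(1-q)\big(1+O(1/R)\big).
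\end{equation}
For $\zeta=\xi+i\eta\in\C$, let
\[
z(\zeta)=x_0\cosh\frac\zeta2+v\sinh\frac\zeta2,\qquad
N(\zeta)=z(\zeta)\cdot z(\zeta)=R\cosh\zeta+(x_0\cdot v)\sinh\zeta .
\]
Then $z(0)=x_0$ and $z(\xi_1)=x_1$. We can write $2z(\zeta)=e^{\zeta/2}(x_0+v)+e^{-\zeta/2}(x_0-v)$, and the real vectors $x_0\pm v$ are orthogonal. This gives the first of the identities
\begin{equation}\label{eq:hyperbola}
\begin{gathered}
\|z(\zeta)\|^2=N(\xi),\qquad \re N(\zeta)=N(\xi)\cos\eta,\\
N'(\zeta)=N'(\xi)\cos\eta+iN(\xi)\sin\eta .
\end{gathered}
\end{equation}
The other two follow from $N''=N$. Since $|x_0\cdot v|\le R$, we also have $N(\xi)>0$ and $|N'(\xi)|\le N(\xi)\le Re^{|\xi|}$.

Put $f(\zeta)=F(z(\zeta))/M$. This function is entire and real on $\R$, with $f(0)=e^{m_0R}$ and $f(\xi_1)=0$.

\emph{Step 3: bounds on two lines.} The function $\ell(\xi)=\log(N(\xi)/R)$ satisfies $\ell(0)=0$, $|\ell'|\le1$ and $\ell''=1-(\ell')^2\ge0$. Hence $|\ell(\xi)|\le|\xi|$ and $\ell(\xi)\le\xi N'(\xi)/N(\xi)$. The identity $\cosh s-1=\frac12e^{|s|}(1-e^{-|s|})^2$ shows that $e^{|\xi|}(\cosh\frac\xi2-1)\le\cosh\frac{3\xi}2-1$. So the definition of $M$, \eqref{eq:m2} and $m_1\ge0$ give, for real $\xi$,
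\begin{equation}\label{eq:bottom}
\begin{split}
\log|f(\xi)|&\le N(\xi)\,m\big(t+\ell(\xi)\big)\\
&\le m_0N(\xi)+m_1\xi N'(\xi)+ER\Big(\cosh\frac{3\xi}2-1\Big).
\end{split}
\end{equation}
Let $j=\min(|m_0|,\beta)$, and define $\theta\in(0,\pi)$ by $\cos\theta=j\operatorname{sgn}m_0$. Then $|\theta-\pi/2|\le2j\le1/10$. In particular $\theta>1$, $3\theta/2<\pi$ and $\sin(3\theta/2)\ge1/2$. By \eqref{eq:hyperbola}, the bound \eqref{eq:cone} applies at $z(\xi+i\theta)$. Since $M\ge B$, it gives
\begin{equation}\label{eq:top}
\log|f(\xi+i\theta)|\le N(\xi).
\end{equation}

\emph{Step 4: a harmonic majorant.} Put $\rho=1-j^2/2+m_1\theta$ and
\[
h(\zeta)=m_0N(\zeta)+(m_1\zeta-i\rho)N'(\zeta)+ER\Big(\cosh\frac{3\zeta}2-1-6i\sinh\frac{3\zeta}2\Big).
\]
On the real axis, $\re h$ equals the right side of \eqref{eq:bottom}. On the line $\eta=\theta$, \eqref{eq:hyperbola} gives
\begin{align*}
\re h={}&N(\xi)\Big[m_0\cos\theta+\Big(1-\frac{j^2}2\Big)\sin\theta\Big]+m_1\xi N'(\xi)\cos\theta\\
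&+ER\Big[\cosh\frac{3\xi}2\Big(\cos\frac{3\theta}2+6\sin\frac{3\theta}2\Big)-1\Big].
\end{align*}
The first bracket is at least $j^2+\sin^2\theta=1$, because $1-j^2/2\ge\sin\theta$. The last bracket is at least $\cosh(3\xi/2)$. The middle term has modulus at most
\[
m_1|m_0|R\,|\xi|e^{|\xi|}\le2m_1|m_0|R\cosh(3\xi/2)\le ER\cosh(3\xi/2).
\]
Thus $\re h(\xi+i\theta)\ge N(\xi)$. By \eqref{eq:bottom} and \eqref{eq:top}, $|fe^{-h}|\le1$ on both edges of the strip $0\le\eta\le\theta$. Inside the strip, $\log|fe^{-h}|\le CRe^{3|\xi|/2}$ by \eqref{eq:growth} and \eqref{eq:hyperbola}. As $3/2<\pi/\theta$, the Phragm\'en--Lindel\"of principle yields $\log|f|\le\re h$ throughout the strip.

Now $\re h(0)=m_0R$ and $h'(0)=\lambda-i(\rho+9E)R$ with $\lambda\in\R$, while $|h''|\le CR$ on the unit disc. Using $|f(\bar\zeta)|=|f(\zeta)|$, we conclude that
\begin{equation}\label{eq:local}
\log|f(\zeta)|\le m_0R+\lambda\xi+(\rho+9E)R|\eta|+CR|\zeta|^2\qquad(|\zeta|\le1).
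\end{equation}

\emph{Step 5: the local frequency.} We have $m_1\theta\le\frac\pi2m_1+2m_1|m_0|\le\frac\pi2m_1+E$. So \eqref{eq:m1} gives $\rho+9E\le1+q-\delta+D$, where
\[
D=\frac12\min\Big(m_0^2,\frac{2\pi|m_0|}t\Big)-\frac{j^2}2+10E .
\]
For large $t$ there are three cases.
\begin{itemize}
\item If $|m_0|\le4\pi/t$, then $j=|m_0|$ and $D\le10E=O(t^{-3})$.
\item If $4\pi/t<|m_0|\le\beta$, then $j=|m_0|$ and $\omega\le2|m_0|$. Hence $D\le-m_0^2/4+40C_1m_0^2/t\le0$.
\item If $|m_0|>\beta$, then $D\le-\beta^2/2+O(1/t)\le0$.
\end{itemize}
In each case $D\le\delta/2$, so $\rho+9E\le\kappa:=1+q-\delta/2$.

By \eqref{eq:local}, Lemma \ref{lemma:cos} applies, with $C_0$ independent of $T$, to
\[
g(s)=f\Big(\frac{s}{\kappa R}\Big)\exp\Big(-m_0R-\frac{\lambda s}{\kappa R}\Big).
\]
This function vanishes at $s_1=\kappa R\xi_1$. By \eqref{eq:xi1}, for large $t$,
\[
0<s_1\le\frac\pi2\Big(1+q-\frac\delta2\Big)(1-q)\big(1+O(e^{-t})\big)\le\frac\pi2\Big(1-\frac\delta4\Big).
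\]
Since $\cos s\ge1-2s/\pi$ on $[0,\pi/2]$, Lemma \ref{lemma:cos} gives
\[
0=g(s_1)\ge\frac{\log t}{4t^3}-Ce^{-t/2}.
\]
This is false for large $t$. Hence $F\equiv0$.
\end{proof}

\subsection{Functions Vanishing on Concentric Spheres}
For the converse we turn a solution of the Riccati equation into a subharmonic function. We then use the classical device of replacing its Riesz measure by integer point masses.

\begin{proposition}\label{proposition:construction}
Suppose that $q$ is subcritical. Let $\lambda_k\to\infty$ be positive numbers such that, for large $k$,
\begin{equation}\label{eq:spacing}
\lambda_{k+1}-\lambda_k\ge\pi\big(1-q(\log\lambda_k)-\delta(\log\lambda_k)\big).
\end{equation}
Then there is an entire function $F\not\equiv0$ on $\C^n$, real on $\R^n$, which vanishes on every sphere $\{x\in\R^n:\|x\|^2=\lambda_k\}$ and satisfies
\begin{equation}\label{eq:decay}
|F(z)|\le C_J(1+\|z\|)^{-J}e^{\|z\|^2}\qquad\text{for every }J\in\N.
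\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a slowly varying analytic function.} By Lemma \ref{lemma:stable}, the equation
\[
\pi m'=m^2+2q+6\delta
\]
has a solution on a half-line. We know that $m=O(t^{-1})$. The equation and its derivative then give $m'=O(t^{-2})$ and $m''=O(t^{-3})$.

Let $a:\R\to\C$ be a $C^2$ function equal to $(1-\delta)e^{im}$ for large $t$. Since this expression tends to $1$, a cut-off makes $\sup_\R|a-1|$ as small as we like. We make it so small that the entire function
\[
G(\tau)=\frac1{\sqrt\pi}\int_\R a(s)e^{-(\tau-s)^2}\,ds
\]
satisfies $|G-1|\le1/4$ and $|G'|\le1/4$ for $|\im\tau|\le\pi/2$.

For large $t$ we have $a'=im'+O(t^{-3})$ and $a''=O(t^{-3})$. Treating $|s-t|\le t/2$ and $|s-t|>t/2$ separately, we find
\[
a(s)=a(t)+a'(t)(s-t)+O\big(t^{-3}(1+|s-t|)^3\big)\qquad(s\in\R).
\]
Gaussian convolution reproduces affine functions. Therefore, uniformly for $|\psi|\le\pi/2$ as $t\to\infty$,
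\begin{equation}\label{eq:G}
\begin{split}
G(t+i\psi)&=(1-\delta)e^{im}-\psi m'+O(t^{-3}),\\
G'(t+i\psi)&=im'+O(t^{-3}),
\end{split}
\end{equation}
where $m,m',\delta$ are evaluated at $t$.

\emph{Step 2: a subharmonic function.} Write a point $w\ne0$ of the closed upper half-plane as $w=ie^\tau$, with $\tau=t+i\psi$ and $|\psi|\le\pi/2$. Define
\[
H(w)=e^\tau G(\tau),\qquad U(w)=U(\bar w)=\re H(w),\qquad U(0)=0 .
\]
The derivative $H'(w)=-i(G+G')(\tau)$ is bounded, so $U$ is Lipschitz on $\C$. It is harmonic off $\R$, and the jump of its normal derivative gives $\Delta U=2\pi\nu(x)\,dx$, a measure on $\R$, where
\[
\nu(\pm e^t)=\frac1\pi\re\,(G+G')\Big(t\mp\frac{i\pi}2\Big)\in\Big[\frac1{2\pi},\frac3{2\pi}\Big].
\]
The origin contributes nothing because $U$ is Lipschitz. By \eqref{eq:G} and the equation for $m$,
\begin{equation}\label{eq:nu}
\pi\nu(e^t)=1-\delta-\frac{m^2}2+\frac\pi2m'+O(t^{-3})=1+q+2\delta+O(t^{-3}).
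\end{equation}
Again by \eqref{eq:G}, and since $\cos s\le1-s^2/4$ for $|s|\le2$, we have for large $t=\log|w|$
\begin{align*}
\frac{U(w)}{|w|}&=(1-\delta)\cos(\psi+m)-\psi m'\cos\psi+O(t^{-3})\\
&\le1-\delta-\frac{(\psi+m)^2}8+|\psi+m|\,|m'|+O(t^{-3})\\
&\le1-\delta+2(m')^2+O(t^{-3}).
\end{align*}
Thus, for large $|w|$,
\begin{equation}\label{eq:U}
U(w)\le|w|-\tfrac12|w|\,\delta(\log|w|).
\end{equation}

\emph{Step 3: discretization.} There is $k_1$ such that, for $k\ge k_1$, we have $\lambda_{k+1}>\lambda_k$ and
\[
\nu\ge(\lambda_{k+1}-\lambda_k)^{-1}\quad\text{on }[\lambda_k,\lambda_{k+1}].
\]
This is clear if the interval has length at least $2\pi$. Otherwise $\log x=\log\lambda_k+O(1/\lambda_k)$ on the interval, and the claim follows by multiplying \eqref{eq:spacing} and \eqref{eq:nu}.

Let $N_1$ vanish on $(-\infty,\lambda_{k_1}]$, equal $k-k_1$ at $\lambda_k$ for $k\ge k_1$, and be linear in between. Let $N_2(x)=\int_0^x\nu-N_1(x)$. Both functions are continuous and non-decreasing. So $Z=\lfloor N_1\rfloor+\lfloor N_2\rfloor$ is non-decreasing and integer valued, and it jumps at each $\lambda_k$ with $k>k_1$. The difference $S=Z-N_1-N_2$ satisfies $|S|\le2$. For $w\notin\R$ put
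\[
V(w)=\int_\R S(x)\re\Big(\frac1{w-x}+\frac{x}{1+x^2}\Big)\,dx .
\]
Splitting the integral at $|x|=2|w|+2$ gives
\begin{equation}\label{eq:V}
|V(w)|\le C\log(2+|w|)+C\log^+\frac1{|\im w|} .
\end{equation}
Since $\re\frac1{w-x}=-\partial_x\log|w-x|$, the distribution $\Delta V$ equals $2\pi S'$, carried by $\R$. Hence $\Delta(U+V)=2\pi\,dZ$.

The measure $dZ$ is a locally finite sum of positive integer point masses. By the Weierstrass theorem and Weyl's lemma, $U+V=\log|\Phi|$ almost everywhere for an entire function $\Phi$ with zero divisor $dZ$. As $|\Phi(\bar w)|=|\Phi(w)|$, multiplication by a unimodular constant makes $\Phi$ real on $\R$. The sub-mean inequality on unit discs and \eqref{eq:V} give
\[
\log|\Phi(w)|\le U(w)+C\log(2+|w|)\qquad(w\in\C).
\]
Multiply $\Phi$ by a real polynomial so that it also vanishes at the $\lambda_k$ with $k\le k_1$. By \eqref{eq:U}, we then have $|\Phi(w)|\le C_J(1+|w|)^{-J}e^{|w|}$ for every $J$.

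Finally, put $F(z)=\Phi(z\cdot z)$. Since $|z\cdot z|\le\|z\|^2$ and $(1+r)^{-J}e^r$ is eventually increasing, \eqref{eq:decay} holds.
\end{proof}

\subsection{Orthonormal Bases, Gaussians and Translates}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:main}(b) and (c)}]
Suppose that $\varepsilon$ is oscillatory and $X$ satisfies \eqref{eq:gap1}. If $e^{-\|x\|^2}F(x)\in\I(X)$, then $F\equiv0$ by \eqref{eq:point} and Theorem \ref{theorem:uniqueness}. So $X$ is a basis set by part (a).

Suppose now that $\varepsilon$ is not oscillatory. Starting from a large $\lambda_1$, define $\lambda_k$ recursively by equality in \eqref{eq:spacing}. On each sphere $\|x\|^2=\lambda_k$ choose a finite $e^{-\lambda_k}$-dense subset, and let $X$ be the union of these subsets. This set is locally finite.

Let $R=\|x\|^2$ be large and let $t=\log R$. For some $k$ we have $|R-\lambda_k|\le\frac\pi2(1-q(t)-\delta(t))+O(1/R)$. Consequently
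\[
\dist(x,X)\le\frac{|R-\lambda_k|}{\sqrt R+\sqrt{\lambda_k}}+e^{-\lambda_k}
\le\frac{\pi}{4\|x\|}\big(1-q(t)-\delta(t)+O(1/R)\big),
\]
so \eqref{eq:gap1} holds. Let $F$ be given by Proposition \ref{proposition:construction}. By \eqref{eq:fock} and \eqref{eq:decay}, the linearly independent functions $x^\alpha F(x)e^{-\|x\|^2}$ all belong to $\I(X)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{corollary:constants} and \ref{corollary:spheres}}]
For $b>0$, the profile $b/s^2$ is oscillatory if and only if $8b/\pi^2>1/4$. The set provided by Theorem \ref{theorem:main}(c) for $b=\pi^2/32$ is also a counterexample for all smaller $b$, and for \eqref{eq:first} with $\le$. This proves Corollary \ref{corollary:constants}.

For $\lambda_k=\pi k(1-a/\log^2k)$ and $t=\log\lambda_k$, we have
\[
\lambda_{k+1}-\lambda_k=\pi\big(1-at^{-2}+O(t^{-3})\big).
\]
The function $a'/t^2$ is subcritical if and only if $a'\le\pi^2/8$. If $a>\pi^2/8$, the distance estimate in the preceding proof shows that $X_a$ satisfies \eqref{eq:gap1} with $q=a'/t^2$ for any $a'\in(\pi^2/8,a)$. So $X_a$ is a basis set. If $a\le\pi^2/8$, then \eqref{eq:spacing} holds with $q=\pi^2/(8t^2)$, and Proposition \ref{proposition:construction} gives $\I(X_a)\ne\{0\}$.
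\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:exp}}]
Restriction to $X$ is unitary, so $f\in\HK(\R^n)$ implies $f|_X\in\HK(X)$ with the same norm. Conversely, let $f|_X\in\HK(X)$, and choose $g\in\HK(\R^n)$ with $g|_X=f|_X$. The function $e^{\|x\|^2}f(x)$ extends to $\C^n$ as a finite linear combination of terms
\[
z^\alpha\exp\big((1-\mu)\,z\cdot z+2\mu\,c\cdot z\big).
\]
These satisfy \eqref{eq:growth}. They also satisfy \eqref{eq:cone} if $\beta|1-\mu|\le1/2$ for each $\mu$ that occurs. In view of \eqref{eq:point}, Theorem \ref{theorem:uniqueness} applies to the entire extension of $e^{\|x\|^2}(f-g)$, and gives $f=g$. The last assertion now follows from the case $X=\R^n$, which is contained in \cite[Theorem 2]{Minh2012}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:translates}}]
We use duality, as in \cite{Ascensi}. Let $p'$ be the conjugate exponent, and for $g\in L^{p'}(\R^n)$ put
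\[
\mathcal Bg(z)=e^{z\cdot z}\int_{\R^n}g(u)\,e^{-2(u-z)\cdot(u-z)}\,du .
\]
The translates span a dense subspace if and only if $\mathcal Bg|_X=0$ implies $g=0$. By H\"older's inequality, $\mathcal Bg$ is entire and $|\mathcal Bg(z)|\le C\|g\|_{p'}e^{\|z\|^2}$. The map $\mathcal B$ is injective, since the Fourier transform of a Gaussian has no zeros. So Theorem \ref{theorem:uniqueness} gives density when $\varepsilon$ is oscillatory.

Up to normalization, $\mathcal B$ is the Bargmann transform. It maps the Schwartz space onto the space of entire functions satisfying \eqref{eq:decay}; see \cite{Bargmann}. If $\varepsilon$ is not oscillatory, take $X$ and $F$ from the proof of Theorem \ref{theorem:main}(c). Then $F=\mathcal Bg$ for a non-zero Schwartz function $g$, which annihilates all the translates by points of $X$.
\end{proof}

\end{document}
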